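\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tikz}
\usepackage[text={440pt,620pt},centering]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\indep}{\perp\!\!\!\perp}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
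\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Extremes of structural causal models with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tail limits of structural causal models (SCMs) have been derived for acyclic graphs. We treat models with feedback. Suppose that the graph has a single root, the noise variables are independent and have densities, equilibria are unique, and the structure functions have regular limits on the exponential scale. We show that a multivariate Pareto limit on $\RR^d$, whenever it exists, has a density given by a sum over spanning trees, and that it is Markov to a Lauritzen--Wermuth--Frydenberg chain graph. Feedback thus turns into undirected edges in the tail. This Markov property is complete. On every rooted directed graph we construct a smooth model whose extremal conditional independences are exactly those of the chain graph, while its ordinary conditional independences are exactly those of an acyclic graph. Extremal conditional independence can therefore reveal feedback that ordinary conditional independence does not. Under faithfulness, we characterize when the tail is incompatible with an acyclic graph and show how to detect this with an independence oracle. As a by-product, we prove that $\sigma$-separation is complete for nonlinear SCMs, as conjectured by Spirtes.
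\end{abstract}

\maketitle

\section{Introduction}

A structural causal model (SCM) on a directed graph $G=(V,E)$, $V=\{1,\dots,d\}$, describes a random vector $\X$ as the solution of the equations
\begin{align}\label{eq:scm}
X_v=f_v(\X_{\pa(v)},\varepsilon_v),\qquad v\in V,
\end{align}
with independent noise variables $\varepsilon_v$. For an acyclic graph with one root, \citet{EGR} studied this system when the root is large. Its limit is again an SCM. The limiting structure functions are homogeneous, they live on a subgraph $G_e$ of $G$, and the associated multivariate Pareto distribution satisfies the directed Markov properties of $G_e$ for the extremal conditional independence of \citet{EH}.

Many extreme events involve feedback. Losses force sales that cause further losses, and heat dries the soil, which raises the temperature. When such a system is observed in equilibrium, $G$ has directed cycles. For nonlinear structure functions, $d$-separation then no longer implies conditional independence. What remains valid is $\sigma$-separation, which coincides with $d$-separation in a larger \emph{acyclic} graph \citep{Spirtes}. It says nothing about the inside of a loop, and it cannot show that a loop is present.

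We show that the tail has more structure. Our first result, Theorem~\ref{thm:limit}, determines the limit of~\eqref{eq:scm} on an arbitrary rooted directed graph. We assume unique equilibria, noise densities and regular limits of the structure functions (Assumption~\ref{ass}). If $\X$ has a multivariate Pareto limit $\Y$, its density is a product of one factor per node and a Jacobian. By homogeneity, this Jacobian is a sum over the spanning trees of $G_e$.

The main results, Theorems~\ref{thm:markov} and~\ref{thm:complete}, identify exactly which extremal conditional independences follow from the graph under these assumptions. They are the separation statements of a chain graph $H(G_e)$ in the sense of \citet{LW} and \citet{Frydenberg}. Its arrows run between loops, its undirected edges lie inside loops, and it is computed from the dominators of $G_e$. Directed extremal graphical models are the case without feedback. Undirected extremal graphical models, including some non-decomposable ones, arise when all nodes other than the root influence each other. A ring, for instance, becomes an undirected cycle; see Figure~\ref{fig:ring}.

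For every rooted graph we construct a single smooth model that is faithful to $\sigma$-separation as a whole and faithful to the chain graph in its tail. Linear models do not suffice for this. The proof instead uses that the density is multilinear in the conditional distribution functions of the mechanisms. The same construction shows that $\sigma$-separation is complete on every directed graph (Corollary~\ref{cor:sigma}).

Finally, under faithfulness and with an independence oracle, the first two phases of the extremal PC-algorithm recover the Markov equivalence class of $H(G_e)$. The extremal conditional independences differ from those of every acyclic graph if and only if the undirected part of $H(G_e)$ is not chordal, and in this case the output exhibits nodes that lie on a common loop (Theorem~\ref{thm:learn}).

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. The limit theorem is in Section~\ref{sec:limit}, the chain graph Markov property and its completeness are in Section~\ref{sec:chain}, and structure learning is in Section~\ref{sec:learn}. The proofs are collected in the Appendix.

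\begin{figure}[tb]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={draw,circle,inner sep=3pt}]
\node (a1) at (0,0) {1};
\node (a2) at (1.4,0.7) {2};
\node (a3) at (2.9,0.7) {3};
\node (a4) at (2.9,-0.7) {4};
\node (a5) at (1.4,-0.7) {5};
\draw[->] (a1)--(a2); \draw[->] (a2)--(a3); \draw[->] (a3)--(a4);
\draw[->] (a4)--(a5); \draw[->] (a5)--(a2);
\node (b1) at (6,0) {1};
\node (b2) at (7.4,0.7) {2};
\node (b3) at (8.9,0.7) {3};
\node (b4) at (8.9,-0.7) {4};
\node (b5) at (7.4,-0.7) {5};
\draw[->] (b1)--(b2); \draw[->] (b1)--(b5);
\draw (b2)--(b3); \draw (b3)--(b4); \draw (b4)--(b5); \draw (b5)--(b2);
\end{tikzpicture}
\caption{A ring $G$ (left) and its chain graph $H(G)$ (right). The ring has no $\sigma$-separation statements. In the tail, $Y_2\perp_e Y_4\mid \Y_{\{3,5\}}$ and $Y_3\perp_e Y_5\mid \Y_{\{2,4\}}$.}
\label{fig:ring}
\end{figure}

\subsection{Related work}\label{sec:related}

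The closest work is \citet{EGR}, from which we take the convergence assumption on the structure functions and the homogeneity of their limits. Earlier results concern max-linear and heavy-tailed linear models \citep{GK,GMPE}. Later work allows several sources of extremes \citep{BFW}, homogeneous functions of heavy-tailed noise \citep{RB} and unequal tail indices \citep{LS}, and develops inference for causal tail coefficients \citep{BK}. The graphs in all these papers are acyclic.

For cyclic graphs, \citet{Spirtes} and \citet{Koster} proved that linear models obey $d$-separation. \citet{Spirtes} traced its failure in nonlinear models to the Jacobian, introduced the collapsed graph, and conjectured that the resulting criterion is complete. It was later generalized under the name $\sigma$-separation \citep{FM,BFPM}. We know of no published proof of the conjecture; \citet{FGV} prove completeness of a different criterion for finite state spaces. Causal discovery with cycles is studied by \citet{Richardson} under $d$-separation and by \citet{MC} under $\sigma$-separation.

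\citet{LR} interpret chain graphs as equilibrium laws of stochastic dynamics, and caution against reading undirected edges as simultaneous equations. Our results give a setting where simultaneous equations do produce chain graphs. The factorization of the spanning tree polynomial along strong components and dominators is due to \citet{MUY}; we reprove the form that we need. Obtaining one faithful model from finitely many nonzero polynomials is the device of \citet{Meek}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Directed graphs and chain graphs}\label{sec:graphs}

Directed graphs may have cycles, including cycles of length two, but no self-loops. Paths do not repeat nodes. We write $\fa(v)=\{v\}\cup\pa(v)$ and $\fa(B)=\bigcup_{v\in B}\fa(v)$. The set $\An(A)$ consists of $A$ and its ancestors, and $A\neq\emptyset$ is \emph{ancestral} if $\An(A)=A$. A graph is \emph{rooted} if node $1$ has no parents and is an ancestor of every other node. Its \emph{strong components} are the maximal sets of mutually reachable nodes.

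Let $\cP$ be a partition of $V$ into subsets of strong components. For disjoint sets $I,J,S$, form the undirected graph on $A=\An(I\cup J\cup S)$ in which two nodes are adjacent if both lie in $\fa(B)$ for some class $B\subseteq A$ of $\cP$. We say that $S$ \emph{$\cP$-separates} $I$ and $J$ if every path from $I$ to $J$ in this graph meets $S$. For the partition into singletons this is \emph{$d$-separation}. For the partition into strong components it is \emph{$\sigma$-separation}. The latter equals $d$-separation in the collapsed graph of \citet{Spirtes}, the acyclic graph obtained by replacing each strong component $T$ by a complete acyclic graph whose nodes all receive arrows from $\fa(T)\setminus T$.

A \emph{chain graph} $H$ has arrows and undirected edges. Its \emph{components} are the connected components of its undirected part, and they can be ordered so that all arrows point from earlier to later components. To decide whether $S$ \emph{separates} $I$ and $J$ in $H$, take the smallest set that contains $I\cup J\cup S$ and is closed under parents and undirected neighbors. In the induced graph, join any two parents of the same component, drop all directions, and check ordinary separation. The undirected graph built here is called the moral graph \citep{Lauritzen}.

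A \emph{complex} is an induced subgraph $u\to v_1-\dots-v_k\leftarrow u'$, and it is a \emph{v-structure} if $k=1$. Two chain graphs have the same separation statements if and only if they have the same skeleton and the same complexes \citep{Frydenberg,AMP}.

\subsection{Multivariate Pareto distributions and extremal conditional independence}

Let $\X$ have standard exponential margins. We say that $\X$ has the \emph{multivariate Pareto limit} $\Y$ if the law of $\X-t\one$ given $\max_v X_v>t$ converges weakly on $\RR^d$ to that of $\Y$. As in \citet{EGR}, mass at $-\infty$ is excluded. The law of $\Y$ is then proportional to the restriction to $\{\max_v y_v>0\}$ of an exponent measure $\Lambda$ on $\RR^d$, which satisfies $\Lambda(\cdot+s\one)=e^{-s}\Lambda$ and $\Lambda(y_v>0)=1$. The restriction of $\Lambda$ to $\{y_1>0\}$ is the law of a vector $\Y^1$, the weak limit of $\X-t\one$ given $X_1>t$.

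Suppose that $\Lambda$ has a density $\lambda$, with marginal densities $\lambda_A$. For disjoint nonempty sets $I,J,S$, extremal conditional independence \citep{EH} is the property
\[
\Y_I\perp_e\Y_J\mid\Y_S
\quad\Longleftrightarrow\quad
\lambda_{I\cup J\cup S}\,\lambda_S=\lambda_{I\cup S}\,\lambda_{J\cup S}\quad\text{almost everywhere}.
\]
The case $S=\emptyset$ plays no role. A density excludes extremal independence, and the empty set separates nothing in a rooted graph.

\section{Extremes of structural causal models with feedback}\label{sec:limit}

\subsection{The limiting model}

Increasing homeomorphisms of the margins preserve the form of~\eqref{eq:scm} and its graph, so we state the assumptions on the exponential scale.

\begin{assumption}\label{ass}
The graph $G$ is rooted, $\X$ has standard exponential margins and solves~\eqref{eq:scm} almost surely, and $X_1,\varepsilon_2,\dots,\varepsilon_d$ are independent. The following holds for the nodes $v\ne1$.
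\begin{enumerate}
\item[(a)] The function $f_v$ is measurable, and continuous in $\x_{\pa(v)}$. For every $A\subseteq V\setminus\{1\}$ and all values of $\x_{V\setminus A}$ and of the noise, the equations of the nodes in $A$ have at most one solution $\x_A$.
\item[(b)] For every $z\in\RR$, we have $f_v(\x+t\one,z)-t\to\Psi_v(\x,z)\in\RR$ as $t\to\infty$, locally uniformly in $\x$.
\item[(c)] The variable $\varepsilon_v$ has a density $p_v$. Each map $z\mapsto\Psi_v(\y_{\pa(v)},z)$ is an increasing bijection of $\RR$, and the solution $z=\eta_v(\y)$ of $y_v=\Psi_v(\y_{\pa(v)},z)$ is locally Lipschitz in $\y$.
\end{enumerate}
\end{assumption}

Uniqueness as in (a) is part of the usual requirement that all interventions be well defined \citep{BFPM}, and it is automatic without cycles. Part (b) is the convergence assumption of \citet{EGR}. Replacing $t$ by $t+s$ gives their homogeneity property $\Psi_v(\x+s\one,z)=\Psi_v(\x,z)+s$, so that
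\begin{align}\label{eq:inv}
\eta_v(\y+s\one)=\eta_v(\y).
\end{align}
Part (c) covers all additive limits $\Psi_v(\x,z)=\Phi_v(\x)+z$ with locally Lipschitz $\Phi_v$, among them the H\"usler--Reiss, logistic, Dirichlet and maximum mechanisms. Monotonicity in the parents is not required.

The \emph{extremal graph} $G_e$ has the edge $u\to v$ if $\Psi_v$ depends on $x_u$. It is a subgraph of $G$.

A \emph{contrast} on a set of nodes is a vector in $\RR^V$ that is supported on this set and whose entries sum to zero. Given a directed graph and contrasts $\ell_v$ on $\fa(v)$, $v\neq1$, the matrix-tree theorem of \citet{Tutte} states that
\begin{align}\label{eq:K}
K(\ell):=\det\big(\ell_v(u)\big)_{v,u\ne1}=\sum_{\tau}\prod_{v\ne1}\big\{-\ell_v(\tau(v))\big\}.
\end{align}
The sum runs over the spanning trees directed away from node $1$, and $\tau(v)$ is the parent of $v$ in $\tau$. By~\eqref{eq:inv}, the gradient $\nabla\eta_v$ is almost everywhere a contrast on the family of $v$ in $G_e$.

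\begin{thm}\label{thm:limit}
Let $\X$ satisfy Assumption~\ref{ass}, and define
\begin{align}\label{eq:lambda}
\lambda(\y)=e^{-y_1}\,\big|K(\nabla\eta(\y))\big|\prod_{v\ne1}p_v(\eta_v(\y)).
\end{align}
\begin{enumerate}
\item[(a)] The law of $\X-t\one$ given $X_1>t$ converges vaguely on $\RR^d$ to the measure with density $\lambda$ on $\{y_1>0\}$.
\item[(b)] If $\X$ has a multivariate Pareto limit, then $G_e$ is rooted and $\lambda$ is the exponent measure density. The system
\begin{align}\label{eq:W}
W_1=0,\qquad W_v=\Psi_v(\W_{\pa(v)},\varepsilon_v),\quad v\ne1,
\end{align}
has almost surely exactly one solution, and $\Y^1$ has the law of $R\one+\W$ for an independent standard exponential variable $R$. For every ancestral set $A$ of $G_e$, the marginal $\lambda_A$ is given by~\eqref{eq:lambda} for the subgraph induced on $A$.
\end{enumerate}
\end{thm}

The total mass in (a) is the probability that~\eqref{eq:W} is solvable. The existence of the multivariate Pareto limit in (b) is a hypothesis, and we do not derive it from Assumption~\ref{ass}. Theorem~\ref{thm:complete} shows that both can be satisfied on every rooted graph.

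\subsection{Examples}

\begin{example}\label{ex:ring}
Let $G_e$ be the ring in Figure~\ref{fig:ring}. For a general additive noise model on this graph, the Jacobian is one minus the product of the four derivatives around the loop, and it can couple all the variables. In the limit, homogeneity forces slope one at each node with a single parent. Take $\Psi_2=\Phi_2(y_1,y_5)+z$ and $\Psi_v=y_{v-1}+z$ for $v=3,4,5$. There is only one spanning tree, and
\[
\lambda(\y)=e^{-y_1}\,|\partial_{y_1}\Phi_2(y_1,y_5)|\;p_2\big(y_2-\Phi_2(y_1,y_5)\big)\prod_{v=3}^5p_v(y_v-y_{v-1}).
\]
Every factor now involves a single family.
\end{example}

\begin{example}\label{ex:two}
Let $G_e$ consist of the paths $1\to2\to4$ and $1\to3\to5$ and the loop $4\to6\to7\to5\to4$, which can be entered at two nodes. With additive mechanisms,
\[
K(\nabla\eta(\y))=1-\partial_{y_5}\Phi_4(y_2,y_5)\;\partial_{y_7}\Phi_5(y_3,y_7).
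\]
The Jacobian still couples the families of $4$ and $5$, but it does not involve $y_6$.
\end{example}

\section{Extremal chain graph models}\label{sec:chain}

\subsection{The chain graph of a feedback system}

Let $G$ be rooted. For $v\neq1$, let $D(v)$ be the set of nodes other than $v$ that lie on every directed path from $1$ to $v$. These are the strict \emph{dominators} of $v$, and they include the root.

\begin{definition}
For $u,v\ne1$, write $u\rightsquigarrow v$ if some directed path from $u$ to $v$, possibly of length zero, contains no node of $D(v)$. Two nodes are in the same \emph{block} if $u\rightsquigarrow v$ and $v\rightsquigarrow u$. The root forms a block of its own.
\end{definition}

\begin{lemma}\label{lem:blocks}
Let $G$ be rooted.
\begin{enumerate}
\item[(a)] The relation $\rightsquigarrow$ is transitive, so the blocks partition the strong components. If $u\rightsquigarrow v$ and $u\neq v$, there are directed paths from $1$ to $v$ and from $u$ to $v$ that share only $v$.
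\item[(b)] In a strong component $T\neq\{1\}$, all nodes with a parent outside $T$ lie in one block $B_T$.
\item[(c)] We have $K(\ell)=\prod_{B\neq\{1\}}K_B(\ell_v:v\in B)$ with one polynomial $K_B$ for each block $B$.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:H}
The graph $H(G)$ has the following edges for each strong component $T\neq\{1\}$ of $G$.
\begin{enumerate}
\item[(i)] Two nodes of $T$ are joined by an undirected edge if both lie in $\fa(B)$ for a block $B\subseteq T$.
\item[(ii)] There is an arrow from every node of $\Pi_T=\fa(T)\setminus T$ to every node of $C_T=\fa(B_T)\cap T$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:H}
For rooted $G$, the graph $H(G)$ is a chain graph whose components are the strong components of $G$. Separation in $H(G)$ coincides with $\cP$-separation for the partition $\cP$ into blocks.
\end{proposition}

Separation in $H(G)$ is thus implied by $\sigma$-separation and implies $d$-separation. Both implications can be strict. In Example~\ref{ex:two}, the only block with more than one node is $\{4,5\}$. The nodes $2$ and $3$ are $d$-separated by all other nodes, but are not separated by them in the chain graph. The nodes $5$ and $6$ are separated by $\{4,7\}$ in the chain graph, but are not $\sigma$-separated.

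\subsection{The Markov property and its completeness}

\begin{thm}\label{thm:markov}
Let $\X$ satisfy Assumption~\ref{ass} and have a multivariate Pareto limit $\Y$. Then, for all disjoint nonempty $I,J,S\subset V$,
\[
S\text{ separates }I\text{ and }J\text{ in }H(G_e)\quad\Longrightarrow\quad \Y_I\perp_e\Y_J\mid\Y_S.
\]
\end{thm}

For acyclic $G_e$ we have $H(G_e)=G_e$, and this is the directed Markov property of \citet{EGR}. Two other special cases are worth recording. A rooted graph is \emph{reducible} if every strongly connected subgraph has a node that dominates all its other nodes, so that each loop has a single entrance \citep{HU}.

\begin{corollary}\label{cor:special}
Under the assumptions of Theorem~\ref{thm:markov}, the following holds.
\begin{enumerate}
\item[(a)] If $G_e$ is reducible, then $d$-separation in $G_e$ implies extremal conditional independence.
\item[(b)] If $V\setminus\{1\}$ is a strong component of $G_e$, then $\Y$ satisfies the undirected extremal global Markov property on the skeleton of $H(G_e)$.
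\end{enumerate}
\end{corollary}

On reducible graphs, the tail of a nonlinear system therefore obeys the criterion that is known for linear systems. We call $\Y$ \emph{faithful} to $H(G_e)$ if the implication in Theorem~\ref{thm:markov} is an equivalence. The next theorem shows that no further independence follows from the graph, either in the tail or in the whole distribution.

\begin{thm}\label{thm:complete}
On every rooted directed graph $G$ there is an SCM that satisfies Assumption~\ref{ass} with $G_e=G$ and has a multivariate Pareto limit $\Y$ with positive continuous density, such that
\begin{enumerate}
\item[(a)] $\Y$ is faithful to $H(G)$;
\item[(b)] $\X_I\indep\X_J\mid\X_S$ holds if and only if $S$ $\sigma$-separates $I$ and $J$ in $G$, where $S$ may be empty.
\end{enumerate}
For $v\ne1$, the noise is standard normal, and $f_v$ and $\Psi_v$ are continuously differentiable and strictly increasing in every argument. Every subsystem of the original or of the limiting equations has exactly one solution.
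\end{thm}

By (b), the ordinary conditional independences of this model are exactly those of an acyclic graph. Adding a new root that points to all nodes turns strong components into blocks, which gives the following statement for graphs that need not be rooted.

\begin{corollary}\label{cor:sigma}
On every directed graph there is an SCM with real-valued variables, smooth structure functions, independent normal noise and uniquely solvable subsystems whose conditional independences are exactly the $\sigma$-separation statements of the graph.
\end{corollary}

\begin{remark}\label{rem:linear}
Nonlinear mechanisms are needed in Theorem~\ref{thm:complete}(a), even on reducible graphs. In Example~\ref{ex:ring}, take normal noise and $\Phi_2=(1-b)y_1+by_5$ with $b\neq1$. Integrating out $y_1$ turns the first three factors into the exponential of a linear function of $(y_2,y_5)$. Hence $Y_2\perp_eY_5\mid Y_3$ for all parameter values, although $2$ and $5$ are adjacent.
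\end{remark}

\section{Structure learning with feedback}\label{sec:learn}

The extremal PC-algorithm of \citet{EGR} starts from the complete graph. It deletes the edge between $u$ and $u'$ when they are extremally conditionally independent given a nonempty set of current neighbors of one of them. It then marks $u\to v\leftarrow u'$ whenever $u$ and $u'$ are nonadjacent and their common neighbor $v$ is not in the set that separated them. We use only these two phases, since the later orientation rules presuppose acyclicity. General chain graphs require a search for longer complexes \citep{Studeny}, but those of Definition~\ref{def:H} do not.

\begin{thm}\label{thm:learn}
Under the assumptions of Theorem~\ref{thm:markov}, let $\Y$ be faithful to $H=H(G_e)$. With an oracle for extremal conditional independence, the two phases return the skeleton and the v-structures of $H$, and these determine its Markov equivalence class. Moreover, the following are equivalent.
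\begin{enumerate}
\item[(a)] No acyclic directed graph on $V$ has the extremal conditional independences of $\Y$ as its $d$-separation statements.
\item[(b)] The undirected part of $H$ is not chordal.
\item[(c)] The output contains a chordless cycle of length at least four on which no three consecutive nodes form a v-structure.
\end{enumerate}
The nodes of any cycle as in (c) lie in one strong component of $G_e$.
\end{thm}

The equivalence of (a) and (b) is an instance of the comparison between chain graphs and acyclic graphs in \citet{AMP}.

\begin{example}
Take the model of Theorem~\ref{thm:complete} on the ring. The vector $\X$ has no conditional independences, so the classical PC-algorithm returns the complete graph. The extremal version finds the chordless cycle $2-3-4-5-2$ and thereby shows that these four variables cause each other.

Hidden variables in an acyclic graph cannot reproduce these separation statements. In such a graph, one of the four nodes, say $3$, would be an ancestor of none of the other three. It could then be dropped from the set $\{3,5\}$ that $d$-separates $2$ and $4$. But $\{5\}$ does not separate $2$ and $4$ in $H(G)$.
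\end{example}

Theorem~\ref{thm:learn} is a population statement, and we do not study a sample version. By Remark~\ref{rem:linear}, such a version would in general need tests that go beyond the H\"usler--Reiss family.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
Let $A\ni1$ be closed under taking parents in $G_e$, and put $A'=A\setminus\{1\}$. We extend $\w\in\RR^{A'}$ by zeros to a vector in $\RR^V$. The map $N(\w)=(\eta_v(\w))_{v\in A'}$ is locally Lipschitz, and the equations of $A$ in~\eqref{eq:W} read $N(\W_{A'})=\varepsilon_{A'}$. By Rademacher's theorem and the area formula \citep[Chapter~3]{EG}, the points where $N$ has no invertible derivative are mapped to a null set. Fix $\mathbf z$ outside this null set.

Suppose that $N(\w)=\mathbf z$. On every sufficiently small ball around $\w$, the map $N-\mathbf z$ has no zero on the boundary and has Brouwer degree $\pm1$. The map
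\[
\w'\longmapsto\big(w'_v-\Psi_v(\w'_{\pa(v)},z_v)\big)_{v\in A'}
\]
has the same signs as $N-\mathbf z$ in every coordinate. The linear homotopy between them has no boundary zero, so their degrees agree. By Assumption~\ref{ass}(b), the last map is the uniform limit on the ball, as $s\to\infty$, of the continuous maps
\[
\w'\longmapsto\big(w'_v+s-f_v(\w'_{\pa(v)}+s\one,z_v)\big)_{v\in A'}.
\]
These therefore have a zero in the ball for all large $s$. Two different solutions of $N(\w)=\mathbf z$ would give two such zeros, contrary to Assumption~\ref{ass}(a). So there is at most one solution. The area formula now shows that the solution of $N(\w)=\varepsilon_{A'}$, on the event that it exists, has the sub-probability density
\begin{align}\label{eq:dens}
|\det DN(\w)|\prod_{v\in A'}p_v(\eta_v(\w)).
\end{align}

Now take $A=V$, and let $\x(s,\mathbf z)$ be the solution of the original equations with $x_1=s$, where it exists. If $N(\w)=\mathbf z$, we have shown that $\x(s,\mathbf z)-s\one\to\w$. If $\mathbf z$ is not in the range of $N$, then $\x(s,\mathbf z)-s\one$ has no finite limit point, because such a point would solve the limiting equations. Given $X_1>t$, the pair $(X_1-t,\varepsilon)$ has the law of $(R,\varepsilon)$. For continuous $\varphi$ with compact support, dominated convergence gives
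\[
\EE[\varphi(\X-t\one)\mid X_1>t]\longrightarrow\EE\big[\varphi(R\one+\W);\ \text{\eqref{eq:W} is solvable}\big].
\]
Together with~\eqref{eq:inv}, \eqref{eq:K} and~\eqref{eq:dens}, this proves (a).

If there is a multivariate Pareto limit, the measure in (a) is the law of $\Y^1$. Hence~\eqref{eq:W} is almost surely solvable. The function $\lambda$ is not zero, so $G_e$ has a spanning tree and is rooted. The measures $\Lambda$ and $\lambda(\y)d\y$ agree on $\{y_1>0\}$, and thus everywhere by homogeneity. For ancestral $A$, the vector $\W_{A'}$ solves the equations of $A$, so it has the density~\eqref{eq:dens}. This gives the formula for $\lambda_A$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}
\begin{proof}
(a) If $v\rightsquigarrow w$, then $D(w)\subseteq D(v)$. Indeed, any path from $1$ to $v$ can be continued to $w$ without meeting $D(w)$, so it meets every node of $D(w)$ before $v$. A path that witnesses $u\rightsquigarrow v$ therefore avoids $D(w)$, which proves transitivity.

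If the two paths in the second claim do not exist, Menger's theorem yields one node $x\ne v$ that meets all directed paths from $\{1,u\}$ to $v$. Then $x\in D(v)$, which contradicts $u\rightsquigarrow v$.

(b) Let $v\in T$ have a parent $p\notin T$. A path from $1$ to $p$ cannot meet $T$, since otherwise $p\in T$. Hence $D(v)\cap T=\emptyset$, and $u\rightsquigarrow v$ for all $u\in T$.

(c) For $x\neq1$, let $\mathbf d_x$ be the indicator vector of the set consisting of $x$ and the nodes that it dominates. If the nodes are ordered by their distance from the root, these vectors form a triangular matrix with unit diagonal. Thus $K(\ell)=\det(\ell_v^\top\mathbf d_x)_{v,x\ne1}$. We claim that $\ell_v^\top\mathbf d_x\ne0$ implies $x\rightsquigarrow v$. The matrix is then block triangular, and we can take $K_B=\det(\ell_v^\top\mathbf d_x)_{v,x\in B}$.

The claim is trivial for $x=v$. If $x\in D(v)$, then $\mathbf d_x$ equals one on $\fa(v)$ and the entry vanishes. In the remaining case, a nonzero entry requires $\mathbf d_x(p)=1$ for a parent $p$ of $v$. Take a path from $1$ to $p$ and consider its segment from $x$ to $p$. Suppose that the segment contains a node $h\in D(v)$. Then we could follow a path from $1$ to $v$ that avoids $x$ as far as $h$, and continue along the segment. We would reach $p$ without meeting $x$, which is impossible. So the segment avoids $D(v)$, and $x\rightsquigarrow v$.
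\end{proof}

\subsection{Proof of Proposition~\ref{prop:H}}
\begin{proof}
Every edge of $G$ inside a strong component $T$ gives an undirected edge of $H(G)$, so $T$ is connected. The parents of $T$ in $H(G)$ are the nodes of $\Pi_T$, as in $G$. Hence $H(G)$ is a chain graph with the stated components, and the sets closed under parents and neighbors are the ancestral sets of $G$.

By Lemma~\ref{lem:blocks}(b), we have $\fa(B_T)=\Pi_T\cup C_T$, and $\fa(B)\subseteq T$ for all other blocks $B\subseteq T$. The edges that $T$ contributes to a moral graph, including those that join its parents, are therefore exactly the pairs contained in some $\fa(B)$ with $B\subseteq T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:markov} and Corollary~\ref{cor:special}}
\begin{proof}
Let $A=\An(I\cup J\cup S)$ in $G_e$. Directed paths that end in $A$ stay in $A$, so the blocks of the induced subgraph are the blocks of $G_e$ contained in $A$. Theorem~\ref{thm:limit}(b) and Lemma~\ref{lem:blocks}(c) give
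\[
\lambda_A(\y_A)=e^{-y_1}\prod_{B\subseteq A\setminus\{1\}}\Big\{\big|K_B(\nabla\eta_v(\y):v\in B)\big|\prod_{v\in B}p_v(\eta_v(\y))\Big\},
\]
and the factor of $B$ depends only on $\y_{\fa(B)}$. By Proposition~\ref{prop:H}, we can split $A\setminus S$ into $I'\supseteq I$ and $J'\supseteq J$ so that no $\fa(B)$ meets both sets. Then $\lambda_A$ is a function of $\y_{I'\cup S}$ times a function of $\y_{J'\cup S}$. Integrating out $I'\setminus I$ and $J'\setminus J$ preserves this form, and the theorem follows.

Two distinct nodes $u,v$ of a block satisfy $D(u)=D(v)$ and lie on a closed walk that avoids this set. No node of that walk dominates all its other nodes. A reducible graph therefore has only singleton blocks, which proves part (a) of the corollary. In part (b), we always have $\An(I\cup J\cup S)=V$, and the moral graph is the skeleton.
\end{proof}

\subsection{Two lemmas for completeness}

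\begin{lemma}\label{lem:single}
If $S$ does not $\cP$-separate $I$ and $J$, then there are $i\in I$ and $j\in J$ that it does not $\cP$-separate.
\end{lemma}
\begin{proof}
There are classes $B_1,\dots,B_r\subseteq\An(I\cup J\cup S)$ such that $\fa(B_1)$ contains some $i\in I$, $\fa(B_r)$ contains some $j\in J$, and consecutive families share a node outside $S$. If one of these classes lies in $\An(J)\setminus\An(S)$, end the sequence at the first such class, and replace $j$ by a node of $J$ that can be reached from it. If a remaining class is not in $\An(S\cup\{j\})$, it lies in $\An(I)$. In that case, start the sequence at the last such class, and replace $i$ by a node of $I$ that can be reached from it. All remaining classes lie in $\An(\{i,j\}\cup S)$, and the directed paths to the new end nodes avoid $S$.
\end{proof}

For $v\neq1$, let $\cC_v$ be the space of smooth functions of $\y_{\fa(v)}$ that are invariant under shifts along $\one$ and have compact support modulo these shifts. A \emph{minor} of a function $k$ on $\RR^2$ is a number $k(a,b)k(a',b')-k(a,b')k(a',b)$.

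\begin{lemma}\label{lem:key}
Let $G$ be rooted, let $S\ne\emptyset$, and let $i,j\notin S$ be distinct nodes with $V=\An(\{i,j\}\cup S)$. Put $U=V\setminus(\{i,j\}\cup S)$. For $g=(g_v)_{v\ne1}$ with $g_v\in\cC_v$, define
\[
k_g(y_i,y_j)=\int e^{-y_1}K(\nabla g(\y))\big|_{\y_S=\mathbf 0}\,d\y_U .
\]
If all minors of $k_g$ vanish for every $g$, then $S$ separates $i$ and $j$ in $H(G)$.
\end{lemma}

\begin{proof}
The integrand has compact support, since $G$ is connected and $\y_S$ is fixed.

Let $Q$ consist of one symbol $m_v$ for each $v\ne1$ and two further symbols $\alpha,\beta$. We consider families $\ell=(\ell_q)_{q\in Q}$ of vectors in $\RR^V$, where $\ell_{m_v}=\ell_v$ is a contrast on $\fa(v)$, and $\ell_\alpha$ and $\ell_\beta$ are multiples of the unit vectors $\unit_i$ and $\unit_j$. Such a family is a \emph{flow} if $\sum_q\ell_q-\unit_1$ vanishes outside $S$, and a \emph{circulation} if $\sum_q\ell_q$ vanishes outside $S$. We define $K(\ell)$ by~\eqref{eq:K}.

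Let $\cN$ be the following connected undirected graph. Its vertices are the elements of $Q$ and the nodes of $V$, with all nodes of $S$ merged into one vertex $*$. The vertex $m_v$ is adjacent to the nodes of $\fa(v)$, the vertex $\alpha$ to $i$ and $*$, and the vertex $\beta$ to $j$ and $*$. We call the connected components of $\cN-*$ \emph{parts}. We will color the parts with two colors so that $i$ and $j$ receive different colors and no block connects the two colors.

\smallskip\noindent
\emph{Step 1: a family of flows.}
For $v\neq1$, let $P_v$ be a strictly positive probability vector on $\pa(v)$. These vectors are the rows of the transition matrix of a random walk that moves to a parent at each step and is almost surely absorbed at the root. Write $P$ for the restriction of this matrix to $V\setminus\{1\}$. Put $a_v=1$ for $v\notin U\cup\{1\}$, and define the remaining $a_v$ by
\[
a_v=\sum_{w:\,v\in\pa(w)}a_wP_{wv},\qquad v\in U\setminus\{1\}.
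\]
This system has a unique solution because the walk is absorbed. The solution is positive because each node of $U$ is an ancestor of a node outside $U$. Each equation involves only indices $w$ whose vertices $m_w$ lie in one part. If $1\in U$, multiply all $a_w$ in the part of node $1$ by a common constant so that $\sum_wa_wP_{w1}=1$.

Set $\ell_v=a_v(P_v-\unit_v)$, and choose $\ell_\alpha,\ell_\beta$ to satisfy the flow condition at $i$ and $j$. This gives a flow $\ell(P)$ with
\begin{align}\label{eq:KP}
|K(\ell(P))|=\det(\Id-P)\prod_{v\ne1}a_v>0.
\end{align}
On each part, $\ell(P)$ and the $a_v$ are smooth functions of those rows $P_v$ for which $m_v$ lies in that part.

\smallskip\noindent
\emph{Step 2: splitting $Q$.}
For $g_\alpha,g_\beta\in C_c^\infty(\RR)$, consider
\[
\Theta(g_\alpha,g_\beta,g)=\iint g_\alpha(y_i)\,g_\beta(y_j)\,k_g(y_i,y_j)\,dy_i\,dy_j .
\]
This is a multilinear form with one argument for each $q\in Q$. We claim that there is a partition $Q=Q_1\cup Q_2$ with $\alpha\in Q_1$ and $\beta\in Q_2$ such that
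\begin{align}\label{eq:exchange}
\Theta(\xi_1,\xi_2)\,\Theta(\xi_1',\xi_2')=\Theta(\xi_1,\xi_2')\,\Theta(\xi_1',\xi_2)
\end{align}
for all lists of arguments $\xi_r,\xi_r'$ indexed by $Q_r$, $r=1,2$.

Suppose not. Choose a violation of~\eqref{eq:exchange} for each of the finitely many partitions, and restrict every argument to a finite-dimensional space that contains the functions involved. Then $\Theta$ is a nonzero polynomial of degree one in each group of variables. Fix $g'_\alpha,g'_\beta$ such that $\Theta(g'_\alpha,g'_\beta,\cdot)$ is not the zero polynomial. The vanishing of all minors gives
\[
\Theta(g_\alpha,g_\beta,g)\,\Theta(g'_\alpha,g'_\beta,g)=\Theta(g_\alpha,g'_\beta,g)\,\Theta(g'_\alpha,g_\beta,g).
\]
The irreducible factor $\pi$ of $\Theta$ that involves $g_\alpha$ must divide the first factor on the right, so it does not involve $g_\beta$. Degrees add under multiplication, so $\pi$ and $\Theta/\pi$ involve disjoint groups of variables. The corresponding partition satisfies~\eqref{eq:exchange} on the chosen spaces, a contradiction.

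We say that the elements of $Q_r$ have \emph{color} $r$. By multilinearity, \eqref{eq:exchange} extends to complex-valued functions.

\smallskip\noindent
\emph{Step 3: oscillating test functions.}
Fix a flow $\ell$ with $K(\ell)\ne0$. For each $q\in Q$, fix a nonnegative admissible argument $\chi_q$ of $\Theta$ with $\chi_q(\mathbf 0)=1$. Let $\iota=\sqrt{-1}$, let $\omega=(\omega_q)$ be any real family of the kind described above, and insert
\[
g_q(\y)=\exp\{(\ell_q+\iota\omega_q)^\top\y\}\,\chi_q(\delta\y),\qquad q\in Q,
\]
into $\Theta$. Since $\ell$ is a flow and $\y_S=\mathbf 0$, the real exponentials cancel against $e^{-y_1}$. After the substitution $\x=\delta\y$, we obtain
\[
\delta^{|V\setminus S|}\,\Theta=K(\ell+\iota\omega)\int\exp\Big\{\iota\delta^{-1}\sum_q\omega_q^\top\x\Big\}\prod_q\chi_q(\x)\,d\x_{V\setminus S}+O(\delta).
\]
Let $\delta\to0$. If $\omega$ is a circulation, the limit is $cK(\ell+\iota\omega)$ with a constant $c>0$ that does not depend on $\omega$. Otherwise the limit is zero, by the Riemann--Lebesgue lemma.

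Write $\omega^{(r)}$ for the family that agrees with $\omega$ on $Q_r$ and is zero elsewhere. Apply~\eqref{eq:exchange} to the test functions of a circulation $\omega$ and to those of the zero family. For small $\omega$ the left side has a nonzero limit. We conclude, for small $\omega$ and then by scaling for all $\omega$, that
\begin{align}\label{eq:split}
\omega^{(1)}\text{ and }\omega^{(2)}\text{ are circulations whenever }\omega\text{ is.}
\end{align}
We also obtain $K(\ell+\iota\omega)K(\ell)=K(\ell+\iota\omega^{(1)})K(\ell+\iota\omega^{(2)})$. Let $\Hess_\ell$ be the Hessian of $\log|K|$ at $\ell$. Differentiating the last identity twice yields
\begin{align}\label{eq:hess}
\Hess_\ell\big(\omega^{(1)},\tilde\omega^{(2)}\big)=0\qquad\text{for all circulations }\omega,\tilde\omega .
\end{align}

\smallskip\noindent
\emph{Step 4: coloring the parts.}
An oriented cycle of $\cN$ defines a circulation. At each $m_v$ on the cycle, take the unit vector of the next node minus that of the previous node, where $*$ stands for some node of $\fa(v)\cap S$. At $\alpha$ and $\beta$ do the same but omit the term for $*$. By~\eqref{eq:split}, the two neighbors on the cycle of any node of $V\setminus S$ have the same color. So all elements of $Q$ on a cycle have the same color.

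Two neighbors of $*$ in the same part lie on a common cycle. We define the color of a part as the common color of its neighbors of $*$. The part of $i$ has color $1$ and the part of $j$ has color $2$. Call $q\in Q$ \emph{anchored} if it is adjacent to $*$ or lies on a cycle through $*$. An anchored vertex has the color of its part.

\smallskip\noindent
\emph{Step 5: if $u,v$ are in one block and $m_u,m_v$ are in different parts, then both are anchored.}
Suppose that $m_u$ is not anchored. By Menger's theorem, some vertex $x\neq m_u$ of its part separates it from $*$. Let $Z$ be the connected component of $m_u$ in $\cN-x$. Neither $*$ nor $m_v$ belongs to $Z\cup\{x\}$.

An edge $w\to w'$ of $G$ corresponds to the walk $w,m_{w'},w'$ in $\cN$. By Lemma~\ref{lem:blocks}(a), applied to $v\rightsquigarrow u$, there are walks in $\cN$ from $1$ to $m_u$ and from $m_v$ to $m_u$ that share only $m_u$ and possibly $*$. The second walk contains $x$. So the first does not, and $1\in Z$. By the same lemma, applied to $u\rightsquigarrow v$, there are walks from $1$ to $m_v$ and from $m_u$ to $m_v$ that share only $m_v$ and possibly $*$. Both start in $Z$, so both contain $x$. This is a contradiction.

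\smallskip\noindent
\emph{Step 6: in the situation of Step 5, the two parts have the same color.}
Suppose that the part $Z_1$ of $m_u$ has color $1$ and the part $Z_2$ of $m_v$ has color $2$. Let $\cG=(\Id-P)^{-1}$ be the Green matrix of the walk in Step~1, extended by a zero row for the root.

Take directed paths from $v$ to $u$ and from $1$ to $u$ that share only $u$. Let $p$ and $p'$ be their last nodes before $u$, and put $\gamma=\unit_p-\unit_{p'}$. The entry $\cG_{wv}$ equals $\cG_{vv}$ times the probability that the walk started at $w$ visits $v$. If the transition probabilities backwards along the two paths are close to one, this probability is close to one for $w=p$ and close to zero for $w=p'$. Hence the rational function $\gamma^\top\cG\unit_v$ of the transition probabilities is not identically zero. In the same way, there is a contrast $\tilde\gamma$ on $\pa(v)$ for which $\tilde\gamma^\top\cG\unit_u$ is not identically zero. Fix positive transition probabilities for which neither vanishes, and put $\ell=\ell(P)$.

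Replace $P_u$ by $P_u+s\gamma$ and $P_v$ by $P_v+\tilde s\tilde\gamma$. The derivatives of the flow with respect to $s$ and $\tilde s$ at zero are circulations $\omega$ and $\tilde\omega$, supported in $Z_1$ and $Z_2$. The mixed derivatives of the flow and of each $\log a_w$ vanish. By~\eqref{eq:KP},
\[
\Hess_\ell(\omega,\tilde\omega)=\partial_s\partial_{\tilde s}\log\det(\Id-P)\big|_{s=\tilde s=0}=-(\gamma^\top\cG\unit_v)(\tilde\gamma^\top\cG\unit_u)\neq0 .
\]
On the other hand, $\log|K|=\sum_B\log|K_B|$. For two directions supported in $Z_1$ and $Z_2$, only blocks with vertices $m_w$ in both parts contribute to the Hessian. By Step~5 these vertices are anchored, so they have color $1$ in $Z_1$ and color $2$ in $Z_2$. Therefore $\Hess_\ell(\omega,\tilde\omega)=\Hess_\ell(\omega^{(1)},\tilde\omega^{(2)})$, which is zero by~\eqref{eq:hess}. This contradiction completes the step.

\smallskip
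Finally, give each node of $V\setminus S$ the color of its part. For a block $B\neq\{1\}$, each node of $\fa(B)\setminus S$ is adjacent to some $m_v$ with $v\in B$. By Step~6, all nodes of $\fa(B)\setminus S$ have the same color. Since $i$ and $j$ have different colors, Proposition~\ref{prop:H} shows that $S$ separates them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}
\begin{proof}
We build the model on $\RR^d$ and normalize its margins afterwards.

\smallskip\noindent
\emph{The model.}
Let $\mathsf N$ and $\phi$ be the standard normal distribution function and density. Fix strictly positive probability vectors $P_v$ on $\pa(v)$, and put $n_v(\x)=x_v-P_v^\top\x$. Define
\[
F_1(x_1)=(1+e^{-x_1})^{-1}+h_1(x_1),\qquad F_v=\mathsf N(n_v)+g_v+h_v,\quad v\ne1.
\]
Here $g_v\in\cC_v$ and $h_v\in C_c^\infty(\RR^{\fa(v)})$ range over finite-dimensional spaces specified below. Let $X_1$ have distribution function $F_1$, and let the other equations be $\mathsf N^{-1}(F_v(\X))=\varepsilon_v$ with standard normal noise.

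The function $n_v$ is bounded on the supports of $g_v$ and $h_v$. For small $g$ and $h$, the difference $\mathsf N^{-1}(F_v)-n_v$ is therefore smooth, and uniformly small together with its gradient. Also, $F_1'>0$. Each equation then defines $x_v$ as a smooth function that is strictly increasing in every parent and in the noise. Every principal submatrix of $\Id-P$ is invertible, so by the contraction principle every subsystem has exactly one solution.

The same holds for the homogeneous equations with $h=0$. Let $\W$ be their solution with $W_1=0$. It differs from a normal vector by a bounded amount. The difference $\X-X_1\one-\W$ is bounded, and by uniqueness it is zero as soon as $X_1+\min_vW_v$ exceeds a fixed constant.

\smallskip\noindent
\emph{Its tail.}
We have $F_1'(x)\le Ce^{-x}$ for all $x$, and $F_1'(x)\sim e^{-x}$ as $x\to\infty$. Moreover, $\EE e^{\max_vW_v}<\infty$. For every Borel set $M$ on which $\max_vy_v$ is bounded below, dominated convergence gives
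\[
e^t\,\PP(\X-t\one\in M)\longrightarrow\int_\RR e^{-r}\,\PP(r\one+\W\in M)\,dr .
\]
The map that takes $X_v$ to the exponential scale is an increasing $C^1$-diffeomorphism onto $(0,\infty)$, since $X_v$ has a positive continuous density by the formulas below. By the last display, it has the form $x-b_v+o(1)$ as $x\to\infty$, with $b_v=\log\EE e^{W_v}$. The normalized model therefore satisfies Assumption~\ref{ass} with $G_e=G$ and has a multivariate Pareto limit. Its limiting equations and its exponent measure are those of the homogeneous system, shifted by $(b_v)$. The shift does not affect conditional independence, and we ignore it.

For an ancestral set $A$, the marginal exponent measure density and the density of $\X_A$ are, respectively,
\begin{align}\label{eq:multi}
e^{-y_1}\det\big(\partial_u\{\mathsf N(n_v)+g_v\}\big)_{v,u\in A\setminus\{1\}}
\qquad\text{and}\qquad
\det\big(\partial_uF_v\big)_{v,u\in A}.
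\end{align}
Both are positive, and both are polynomials in $(g,h)$. The row of each $v\neq1$ is bounded by a constant times $\phi(n_v)$. By dominated convergence, their marginals on nonempty sets are polynomials in $(g,h)$ whose coefficients are continuous functions of the remaining coordinates.

\smallskip\noindent
\emph{Choice of $g$.}
Consider a triple $\kappa=(i,j,S)$ with $S\ne\emptyset$ that is not separated in $H(G)$, and let $A=\An(\{i,j\}\cup S)$. Lemma~\ref{lem:key}, applied to the subgraph induced on $A$, gives $g^\kappa$ such that $k_{g^\kappa}$ has a nonzero minor. Put $g^\kappa_v=0$ for $v\notin A$, and take $g=\sum_\kappa s_\kappa g^\kappa$.

The corresponding minor of $\lambda_{\{i,j\}\cup S}(\cdot,\cdot,\mathbf 0)$ is a polynomial in $(s_\kappa)$. By~\eqref{eq:multi}, its coefficient of $s_\kappa^{2(|A|-1)}$ is the nonzero minor of $k_{g^\kappa}$. There are finitely many triples, so we can choose arbitrarily small $(s_\kappa)$ for which none of these polynomials vanishes. Extremal conditional independence would force the minors to vanish almost everywhere, and hence everywhere by continuity. So it fails for each such triple. Independence of two sets implies independence of their elements, so Lemma~\ref{lem:single} and Theorem~\ref{thm:markov} give (a).

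\smallskip\noindent
\emph{Choice of $h$.}
Let $G^+$ be obtained from $G$ by adding a new root $0$ with an edge to every node. In $G^+$ we have $D(v)=\{0\}$ for all $v\in V$, so the blocks are the strong components. Separation by $S\cup\{0\}$ in $H(G^+)$ is thus $\sigma$-separation by $S$ in $G$. At $y_0=0$, the space $\cC_v$ of $G^+$ is $C_c^\infty(\RR^{\fa(v)})$, and the integrand of Lemma~\ref{lem:key} is $\det(\partial_uh_v)_{v,u\in A}$.

For each triple $\kappa$ that is not $\sigma$-separated, the lemma therefore supplies $h^\kappa$ with a nonzero minor. Keep $g$ fixed and take $h=\sum_\kappa s'_\kappa h^\kappa$. The preceding argument applies to the second determinant in~\eqref{eq:multi}, now with the coefficient of $(s'_\kappa)^{2|A|}$. It yields arbitrarily small $h$ for which conditional independence implies $\sigma$-separation. The converse holds because this determinant factorizes over the strong components. This proves (b).
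\end{proof}

\subsection{Proof of Corollary~\ref{cor:sigma}}
\begin{proof}
Given $G$, form $G^+$ as above and apply Theorem~\ref{thm:complete} to $G^+$. With $W_0=0$, the limiting equations~\eqref{eq:W} are an SCM on $G$ for $\W_V$. By construction it has smooth structure functions, normal noise and uniquely solvable subsystems. The exponent measure density is $e^{-y_0}$ times the density of $\W_V$ at $\y_V-y_0\one$. Hence $\W_I\indep\W_J\mid\W_S$ is equivalent to $\Y_I\perp_e\Y_J\mid\Y_{S\cup\{0\}}$. By faithfulness, this is equivalent to $\sigma$-separation in $G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}
\begin{proof}
Adjacent nodes of $H$ are never separated. Let $u$ and $v$ be nonadjacent, labeled so that the component of $u$ does not come after that of $v$. Then $v\neq1$. Let $S$ be the nonempty set of parents and undirected neighbors of $v$. The set $\An(\{u,v\}\cup S)$ contains no later component, so the neighbors of $v$ in its moral graph are exactly $S$. Thus $S$ separates $u$ and $v$, and the first phase returns the skeleton.

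Let $u,u'$ be nonadjacent with a common neighbor $v$. If $u\to v\leftarrow u'$, no set that contains $v$ separates $u$ and $u'$. Otherwise $v\in\An(\{u,u'\})$, and every separating set contains $v$. So the second phase returns the v-structures. Each node of $\Pi_T$ points to all of $C_T$, and hence $H$ has no other complexes. The output therefore determines the equivalence class.

Clearly (b) implies (c). Conversely, take a cycle as in (c), and suppose that it meets several components. Let $T$ be the last of them, and let $v_1,\dots,v_k$ be a maximal arc of the cycle in $T$. Its neighbors on the cycle satisfy $u\to v_1$ and $u'\to v_k$, so $v_1,v_k\in C_T$. If $k\geq2$, then $u,v_1,v_k$ form a triangle. If $k=1$, then $u\to v_1\leftarrow u'$ is a v-structure. Both cases are excluded, so the cycle lies in one component. This proves (b) and the final claim.

An acyclic graph with the same separation statements as $H$ has the same skeleton and v-structures. In an acyclic graph, every chordless cycle of length at least four in the skeleton contains a v-structure. Hence (c) implies (a).

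Finally, suppose that (b) fails. The set $C_T$ is complete, so maximum cardinality search orders each component $T$ with $C_T$ first and such that the earlier neighbors of every node are pairwise adjacent. Direct the undirected edges along these orders. The result is acyclic. Each node of $\Pi_T$ is adjacent to all of $C_T$, so no new v-structure appears. The resulting graph has the same skeleton and complexes as $H$, and therefore the same separation statements. Thus (a) fails.
\end{proof}

\end{document}
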